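# Gradient Descent Through a Domain Warping: An Iterated-Logarithm Law and Warpings for All Polytopes and Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A domain warping removes unrelaxable constraints by composing the objective with a map from $\mathbb R^n$ into the feasible set. When the solution lies on the boundary, gradient descent on the composition escapes to infinity, and we determine how. Let $F$ be a tame function of $e^{x_1},\dots,e^{x_n}$, convex or not, that is bounded below and has a Lipschitz gradient. Then gradient descent satisfies $x_k=v_1\log k+v_2\log\log k+\dots+b+o(1)$, with at most $n$ mutually orthogonal vectors $v_j$.

Using this law, we construct for every polytope an analytic warping that generalizes the sigmoid. Under it, gradient descent converges from every starting point to a KKT point of every smooth tame objective, with exact rates. For an arbitrary convex body and an arbitrary smooth objective, a second warping gives a polynomial, dimension-free complexity bound. Neither warping uses a penalty, extra variables or parameter updates. This answers a conjecture of Larson, Padidar and Wild. We also show that their convergence theorem for the sigmoid fails for a $C^\infty$ objective.

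## 1 Introduction

We consider the problem

$$\min_{y\in\Omega} f(y), \tag{PROB}$$

where the constraints defining $\Omega\subset\mathbb R^n$ are unrelaxable. Larson, Padidar and Wild [1] replace it by

$$\min_{x\in\mathbb R^n}\ \tilde f(x):=f(\Phi(x)), \tag{WPROB}$$

where $\Phi:\mathbb R^n\to\Omega$ is a *domain warping*. For the unit cube they use the sigmoid $\Phi(x)_i=1/(1+e^{-\sigma_ix_i})$, and they conjecture that analogous warpings exist for general polytopes and convex sets. We read "analogous" as follows: $\Phi$ is a diffeomorphism onto the interior of $\Omega$, $\nabla\tilde f$ is Lipschitz, and gradient descent on $\tilde f$ finds Karush–Kuhn–Tucker (KKT) points of (PROB).

The last requirement is the difficult one. A small value of $\|\nabla\tilde f\|$ certifies nothing, because it also occurs wherever $\tilde f$ is close to its supremum. A guarantee must therefore come from the dynamics of

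$$x_{k+1}=x_k-\alpha_k\nabla\tilde f(x_k),\qquad 0<\alpha_k\le 1/L,\qquad t_k:=\sum_{l<k}\alpha_l\to\infty, \tag{GD}$$

where $L$ is a Lipschitz constant of $\nabla\tilde f$. These iterates are unbounded whenever $y_k=\Phi(x_k)$ approaches the boundary, so convergence theory for bounded sequences does not apply.

Our main result, Theorem 1, describes such trajectories up to an error that tends to zero. It needs no convexity, homogeneity, strict complementarity or isolation of stationary points. Section 2 constructs the warpings. Section 3 states Theorem 1 and proves the guarantees for polytopes and convex bodies. Section 4 discusses earlier work, and Section 5 gives examples. The longer proofs are in the appendices.

Assumptions 1 and 2 hold throughout. Assumption 3 is used only where stated.

**Assumption 1.** $\Omega$ is compact and convex with nonempty interior, and $f$ is available only on $\Omega$.

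**Assumption 2.** $f$ is continuously differentiable on $\Omega$, with Lipschitz gradient.

**Assumption 3.** $f$ is *tame*, that is, definable in the structure $\mathbb R_{\rm an}^{\mathbb R}$ generated by the restricted analytic functions and the real powers.

Semialgebraic functions are tame. So are functions that are real analytic near a polytope, when restricted to it. We call $F:\mathbb R^n\to\mathbb R$ *exp-tame* if $z\mapsto F(\log z_1,\dots,\log z_n)$ is tame on $(0,\infty)^n$. This class is closed under algebraic operations, partial derivatives and affine changes of variable.

We write $\log_0t=t$ and $\log_jt=\log(\log_{j-1}t)$. Norms are Euclidean. The KKT points of (PROB) are the zeros of

$$\operatorname{gap}(y)=\max_{y'\in\Omega}\langle\nabla f(y),y-y'\rangle .$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Warpings Beyond the Box

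### 2.1 Polytopes

Let $\Omega$ be a polytope. By a face we mean a nonempty proper face, and $N(A)$ is the outer normal cone of the face $A$. Choose a family $\mathcal F$ of faces that includes all facets. For each $A\in\mathcal F$ choose $a_A$ in the relative interior of $N(A)$. The slack

$$\rho_A(y)=\max_{y'\in\Omega}\langle a_A,y'-y\rangle$$

is affine, is nonnegative on $\Omega$, and vanishes there exactly on $A$.

**Definition 1.** For a face $B$ let $\xi_B=\sum_{A\in\mathcal F,\,A\supseteq B}a_A$. The system $(a_A)$ is *acute* if $\langle a_A,\xi_B\rangle>0$ for every face $B$ and every $A\in\mathcal F$ containing $B$.

**Lemma 1.** *Every polytope has an acute system.*

*Proof.* Let $\mathcal F$ contain all faces. Work in the span of the pointed cone $N=N(B)$, and let $N^*$ be its dual cone. The interiors of $N$ and $N^*$ meet. Otherwise some $u\neq0$ would be nonnegative on $N$ and nonpositive on $N^*$, which gives $u\in N^*$ and $\|u\|^2\le0$.

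Choose the $a_B$ in order of decreasing dimension, each a large multiple of a vector in this intersection. Since $a_A\in N(B)\setminus\{0\}$ for $A\supseteq B$, a large enough multiple makes every $\langle a_A,\xi_B\rangle$ positive. $\square$

Define the warping through its inverse,

$$\Phi^{-1}(y)=-\sum_{A\in\mathcal F}a_A\log\rho_A(y). \tag{1}$$

For the unit cube, the facets with normals of length $1/\sigma_i$ form an acute system, and (1) gives exactly the sigmoid.

**Lemma 2.** *Formula (1) defines an analytic diffeomorphism $\Phi:\mathbb R^n\to\operatorname{Int}\Omega$ with exp-tame components and bounded first and second derivatives. Each function $\log(\rho_A\circ\Phi)$ is Lipschitz.*

*Proof.* The right side of (1) is the gradient of $\sum_A(\rho_A\log\rho_A-\rho_A)$, whose Hessian is

$$M(y)=\sum_A a_Aa_A^{\top}/\rho_A(y)\succeq cI .$$

This function has infinite slope at the boundary. After subtracting any linear function, it therefore has a unique minimizer on $\Omega$, and the minimizer is interior. Hence $\Phi$ is an analytic diffeomorphism with $D\Phi=M^{-1}$. The exponential of each component of (1) is a product of powers of affine functions, so $\Phi$ is exp-tame.

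For a matrix $Z$ of full column rank, $(Z^\top DZ)^{-1}Z^\top D$ is bounded uniformly over positive diagonal matrices $D$ [4]. Thus the vectors $b_A=M^{-1}a_A/\rho_A$ are bounded. The remaining claims follow from

$$\nabla\log(\rho_A\circ\Phi)=-b_A,\qquad D^2\Phi[u,v]=-\sum_A\rho_A\langle b_A,u\rangle\langle b_A,v\rangle\,b_A .\qquad\square$$

### 2.2 Convex bodies

Now let $\Omega$ be arbitrary, normalized so that $B(0,1)\subseteq\Omega\subseteq B(0,R)$. Write $\Omega^\circ$ for its polar and $\|\cdot\|_\Omega$ for its gauge. Let $\varphi$ be the convolution of

$$\varphi_0(x)=\max_{u\in\Omega^\circ}\big\{\langle u,x\rangle+1-\tfrac12\|u\|^2\big\}$$

with an even smooth probability density supported in $B(0,1/4)$. Define

$$\Phi(x)=x/\varphi(x),\qquad u(x)=\nabla\varphi(x),\qquad \beta(x)=\varphi(x)-\langle u(x),x\rangle. \tag{2}$$

**Lemma 3.** *We have $u(x)\in\Omega^\circ$ and $1/4\le\beta\le5/4$. The map $\Phi$ in (2) is a $C^\infty$ diffeomorphism onto $\operatorname{Int}\Omega$. Its Jacobian is bounded and Lipschitz, with constants depending only on $R$.*

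*Proof.* The gradient $u_0=\nabla\varphi_0$ is the projection onto $\Omega^\circ\subseteq B(0,1)$, and $\varphi_0-\langle u_0,x\rangle=1-\frac12\|u_0\|^2\in[1/2,1]$. Averaging gives the claims about $u$ and $\beta$. It also shows that $u$ is 1-Lipschitz, that $\varphi\ge1$, and that $1/2\le\varphi-\|x\|_\Omega\le5/4$.

For $x\ne0$, the function $t\mapsto t/\varphi(tx)$ has derivative $\beta/\varphi^2>0$ and limit $1/\|x\|_\Omega$. So $\Phi$ is a bijection onto $\operatorname{Int}\Omega$. Finally, $D\Phi=(I-\Phi u^\top)/\varphi$ has determinant $\beta/\varphi^{n+1}>0$, and its factors are bounded and Lipschitz. $\square$

Under Assumption 2, both warpings therefore give a bounded merit function with Lipschitz gradient.

## 3 Gradient Descent on the Merit Function

### 3.1 The iterated-logarithm law

**Theorem 1.** *Let $F:\mathbb R^n\to\mathbb R$ be exp-tame and bounded below, with $L$-Lipschitz gradient. Apply (GD) to $F$ from any $x_0$. Then there are an integer $0\le m\le n$, nonzero mutually orthogonal vectors $v_1,\dots,v_m$, and a vector $b$ such that*

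$$x_k=v_1\log t_k+v_2\log\log t_k+\dots+v_m\log_mt_k+b+o(1). \tag{3}$$

*If $m\ge1$, then*

$$F(x_k)-\lim_lF(x_l)\sim\frac{\|v_1\|^2}{t_k},$$

*and $-\nabla F(x_k)/\|\nabla F(x_k)\|\to v_1/\|v_1\|$ along a subsequence.*

*Proof.* See Appendix B.1. $\square$

The proof removes one direction at a time. If the iterates diverge, they do so along a direction $e$, and $F-\lim F(x_k)$ factors as $e^{-\gamma\langle e,x\rangle}G$ with $G$ almost constant along $e$. The motion orthogonal to $e$ is then a perturbed gradient descent on $G$, whose clock is the logarithm of the original one. The argument is repeated for $G$.

### 3.2 Convergence on polytopes

**Theorem 2.** *Let $\Omega$ be a polytope, let $\Phi$ be the warping (1) of an acute system, and let Assumption 3 hold. For every $x_0$, the points $y_k=\Phi(x_k)$ generated by (GD) converge to a KKT point $y^*$ of (PROB). Every slack satisfies*

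$$\rho_A(y_k)\sim C_A\prod_{j=1}^m(\log_{j-1}t_k)^{-\nu_{A,j}} \tag{4}$$

*for some $C_A>0$ and real numbers $\nu_{A,j}$. If $y^*$ is on the boundary, then $f(y_k)-f(y^*)\sim\|v_1\|^2/t_k$.*

*Proof.* By Lemma 2, Theorem 1 applies to $\tilde f$. If $m=0$, then $x_k\to b$. Since $t_k\to\infty$, we get $\nabla\tilde f(b)=0$ and hence $\nabla f(\Phi(b))=0$. Assume from now on that $m\ge1$.

*Convergence.* Put $\hat x(s)=b+\sum_js_jv_j$ and $s^k=(\log_1t_k,\dots,\log_mt_k)$. Lemma 4 in Appendix A gives a vector $(\nu_{A,j})_j$ such that

$$\psi(s)=\rho_A(\Phi(\hat x(s)))\exp\Big(\sum_j\nu_{A,j}s_j\Big)$$

stays between two positive constants along $s^k$. For each real $q$, the same lemma shows that $\psi(s^k)-q$ eventually has constant sign or vanishes. So $\psi(s^k)$ converges. Because $\log(\rho_A\circ\Phi)$ is Lipschitz and $x_k=\hat x(s^k)+o(1)$, this proves (4). The slacks are bounded, so they converge. Thus $y_k$ converges to a boundary point $y^*$, and the rate for $f$ comes from Theorem 1.

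*The leading direction.* Write $\nu_A=\nu_{A,1}\ge0$. Dividing (1) by $\log t_k$ gives $v_1=\sum_A\nu_Aa_A$, so $\nu^*=\max_A\nu_A>0$.

For $0<s\le\nu^*$, let $B_s$ be the intersection of the faces with $\nu_A\ge s$. It contains $y^*$. Hoffman's bound [5] gives

$$\operatorname{dist}(y_k,B_s)\le C\max_{\nu_A\ge s}\rho_A(y_k)\le t_k^{-s+o(1)} .$$

Hence $\nu_A\ge s$ if and only if $A\supseteq B_s$, and therefore

$$v_1=\int_0^{\nu^*}\xi_{B_s}\,ds .$$

A face with $\nu_A=\nu^*$ contains every $B_s$. Acuteness now gives

$$\langle a_A,v_1\rangle>0\qquad\text{whenever }\nu_A=\nu^*. \tag{5}$$

*The KKT conditions.* Along the subsequence in Theorem 1 we have $-\nabla\tilde f(x_k)=\mu_k(v_1+o(1))$ with $\mu_k>0$. Since $\nabla f=M\nabla\tilde f$,

$$-\nabla f(y_k)=\mu_k\sum_A\frac{\langle a_A,v_1\rangle+o(1)}{\rho_A(y_k)}\,a_A .$$

Divide the sum by $\max_A1/\rho_A(y_k)$ and pass to a further subsequence. The terms with $\nu_A<\nu^*$ vanish in the limit. By (5), the limit $q$ is a nonnegative combination of outer normals at $y^*$, and $\langle q,v_1\rangle>0$. Thus $q\neq0$, and $-\nabla f(y^*)$ is a nonnegative multiple of $q$. $\square$

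### 3.3 Complexity on convex bodies

The next result does not require $f$ or $\Omega$ to be tame.

**Theorem 3.** *Let $\Phi$ be the warping (2), and run (GD) with a constant step $\alpha$. For every $\epsilon\in(0,1]$ there is $k\le C\epsilon^{-7}$ with $\operatorname{gap}(y_k)\le\epsilon$. The constant depends only on $R$, $\alpha$, $\|x_0\|$ and $\max_\Omega\|\nabla f\|$. Moreover, $(y_k)$ has a KKT limit point.*

*Proof.* At a point $x$ with $y=\Phi(x)$, put

$$\lambda=-\langle\nabla f(y),y\rangle,\qquad r=\nabla f(y)+\lambda u(x).$$

Then $\nabla\tilde f=r/\varphi$. Since $\langle u,y\rangle=1-\beta/\varphi$, we also have

$$\langle x,\nabla\tilde f\rangle=\langle y,r\rangle=-\lambda\beta/\varphi. \tag{6}$$

If $\lambda\ge0$, then $u\in\Omega^\circ$ and (6) give $\operatorname{gap}(y)\le2R\|r\|+\lambda\beta/\varphi\le3R\|r\|$. If $\lambda<0$, then $\operatorname{gap}(y)\le2R(\|r\|+|\lambda|)$. In both cases

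$$\operatorname{gap}(y)\le3R\|r\|+2R\lambda^- .$$

Let $q=\sqrt{1+\|x\|^2}$, which is comparable to $\varphi$. Concavity of the square root and (6) give

$$q_{k+1}-q_k\le\frac{C\lambda_k^+-c\lambda_k^-}{\varphi_k^2}+C\|\nabla\tilde f(x_k)\|^2. \tag{7}$$

Here $|\lambda_k|\le C$, and the descent lemma gives $\sum_k\|\nabla\tilde f(x_k)\|^2\le C$.

Suppose that $\operatorname{gap}(y_k)>\epsilon$ for all $k<K$. Let $I$ be the set of these $k$ with $\|r_k\|\ge\epsilon/(6R)$. Then $\sum_{k\in I}\varphi_k^{-2}\le C\epsilon^{-2}$. Every other $k<K$ has $\lambda_k^-\ge\epsilon/(4R)$. Summing (7), we obtain for $k\le K$

$$q_k+c\epsilon\sum_{l<k,\ l\notin I}\varphi_l^{-2}\le C\epsilon^{-2}.$$

Hence $\varphi_k\le C\epsilon^{-2}$ and $\sum_{k<K}\varphi_k^{-2}\le C\epsilon^{-3}$, so $K\le C\epsilon^{-7}$. Applying this to every tail of the sequence gives $\liminf_k\operatorname{gap}(y_k)=0$. $\square$

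### 3.4 Consequences for adaptive warping

The AdaWarp algorithm of [1] uses sigmoid parameters $\sigma_j\to\infty$. At stage $j$ it runs gradient descent until the merit function has gradient norm at most a fixed tolerance $\delta$. The step is the reciprocal of the Lipschitz constant of that gradient, by which we mean the least such constant. Theorem 4 of [1] asserts that, under Assumption 2, all limit points are KKT points if the ratios of the entries of $\sigma_j$ stay bounded.

Suppose that $\sigma_j=\lambda_j\bar\sigma$ with scalars $\lambda_j\to\infty$. The Lipschitz constant is proportional to $\lambda_j^2$, so the rescaling cancels. The inner iterations then form a single run of (GD) for the parameter $\bar\sigma$. The outer iterates are taken from this run, at indices that tend to infinity unless an interior stationary point is reached. Theorem 2 gives the following.

**Corollary 1.** *Under Assumption 3, AdaWarp with proportional parameter vectors converges to a KKT point.*

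Assumption 3 cannot be dropped, and the assertion in [1] is false as stated. Its proof treats successive terms of a subsequence as if they were consecutive iterates.

**Theorem 4.** *There are $f\in C^\infty([0,1]^3)$ and a starting point with the following property. For each $\delta>0$ there are scalars $\sigma_j\uparrow\infty$ such that AdaWarp with parameters $\sigma_j(1,1,1)$ converges to a point that is not a KKT point.*

*Proof.* See Appendix B.2. $\square$

## 4 Related Work

The closest predecessor of Theorem 1 is due to Soudry et al. [6]. They obtain an expansion in iterated logarithms for linear classification of separable data with exponentially tailed losses. Their remainder is bounded in general and convergent under nondegeneracy conditions. Theorem 1 covers nonconvex functions with no such structure, and its remainder always converges.

Lyu and Li [7] and Ji and Telgarsky [8] study homogeneous networks through a normalized margin, and [8] proves convergence in direction for the gradient flow. Step 2 of our proof adapts the margin idea. Step 1 is the Łojasiewicz length argument, as in [10].

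Lemma 6(a) is a multiscale relative of the radial-derivative estimates in the proof of Thom's gradient conjecture by Kurdyka, Mostowski and Parusiński [9]. Their control functions suggested our rescaled functions $G_j$. Recent preprints on definable gradient flows address finite spherical length at infinity [11] and non-oscillation [12]. Statements of that kind give the existence of limits for continuous trajectories. Theorem 1 identifies the divergent terms and applies to the iterates.

Convergence of Bregman methods to boundary points is studied in [13, 14]. Those methods precondition $\nabla f$ by $M^{-1}$, and summing their dual updates shows that a limit is a KKT point. The warped iteration preconditions by $M^{-2}$ to first order. It has no such identity, and acuteness takes its place.

With facets only, (1) is essentially the gradient of Guillemin's potential [15], a map also used by Bernig [16]. Formula (2) is a smoothed radial map, related to the transformation of Renegar [17] and to the soft-radial projection of Schneider and Kuhn [18]. Levin, Kileel and Boumal [19] and Tang and Toh [20] analyze parametrizations that reach the boundary, using second-order stationarity. The spiral behind Theorem 4 is a classical device for smooth nonconvergence; see [10].

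## 5 Examples

**All $n$ logarithms occur.** Take the sigmoid with $\sigma_i=1$, a constant step, and

$$f(y)=y_1+y_1y_2+\dots+y_1y_2\cdots y_n .$$

Each $x_{k,j}$ decreases in $k$, by an amount comparable to $y_{k,1}\cdots y_{k,j}$. So $e^{-x_{k,j}}\asymp1/y_{k,j}$ increases by an amount comparable to $y_{k,1}\cdots y_{k,j-1}$. Induction on $j$ gives $y_{k,j}\asymp1/\log_{j-1}k$. Thus $m=n$, and the last coordinate approaches its limit only at the rate $1/\log_{n-1}k$.

**Sigmoid and softmax models.** Every smooth tame function of finitely many sigmoids or softmaxes of affine forms is exp-tame. For instance, Theorem 1 applies to nonconvex least squares with a sigmoid link, for arbitrary real data.

**Logistic regression.** Let $F(x)=\sum_i\ell(\langle d_i,x\rangle)$ with $\ell(s)=\log(1+e^{-s})$, and let $L=\frac14\|\sum_id_id_i^\top\|$. Since $F(x_k)$ decreases, the arguments of $\ell$ stay bounded below. On a half-line that they never visit, replace $\ell$ by a quadratic piece followed by a constant, keeping it $C^1$ with $|\ell''|\le1/4$. The new function is exp-tame and has the same iterates. Hence (3), with its convergent remainder, holds for every data set.

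## 6 Conclusion

Gradient descent on a smooth exp-tame function that is bounded below has only one asymptotic form, namely (3). This yields an invertible warping of every polytope with convergence to a single KKT point, and a radial construction handles every convex body.

The results have limits. An acute system may use exponentially many faces, and evaluating (1) in the forward direction requires a strictly convex minimization. For general convex bodies we prove a best-iterate bound, not convergence of the whole sequence, and we do not claim that the exponent 7 is optimal. Corollary 1 does not cover update rules that change the ratios of the sigmoid parameters.

## Appendix A: Mathematical Background

The structure $\mathbb R_{\rm an}^{\mathbb R}$ is o-minimal and polynomially bounded [2]. We use three standard facts [2, 3].

- **Choice.** A tame family of nonempty sets has a tame selection.
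- **Uniform monotonicity.** In a tame family of functions of one variable, each member is $C^1$ and monotone on each of a uniformly bounded number of intervals, which cover its domain up to finitely many points.
- **Uniform asymptotics** [2, Proposition 5.2]. If $g(a,s)$ is tame, there is a finite set of exponents such that, for each $a$, either $g(a,s)=0$ for all large $s$, or $g(a,s)/s^r$ has a finite nonzero limit as $s\to\infty$ for one of these exponents $r$.

For orthonormal vectors $e_1,\dots,e_j$, write $\tau_i(x)=\langle e_i,x\rangle$. Let $\partial_i$ be the derivative along $e_i$, and let $\pi$ be the projection onto the orthogonal complement of $e_1,\dots,e_j$. For small $\delta>0$ define

$$W_\delta=\{x:\ \tau_{i+1}\le\delta\tau_i\ \text{ for } i<j,\quad 1+\|\pi x\|\le\delta\tau_j\}.$$

For $j=0$, take $\pi=I$ and $W_\delta=\mathbb R^n$, and omit all conditions involving $\tau_j$.

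**Lemma 4.** *Let $\psi:\mathbb R^m\to\mathbb R$ be exp-tame, and form $W_\delta$ from the full standard basis. For some $\delta>0$, either $\psi=0$ on $W_\delta$, or $\psi$ has constant sign there and $\log|\psi|$ differs from a linear function by a bounded amount.*

*Proof.* We use induction on $m$. The case $m=1$ is uniform asymptotics without parameters. For $m>1$, write $s=(s_1,s')$ and apply uniform asymptotics in $e^{s_1}$. This divides the values of $s'$ into finitely many cases with exp-tame indicator functions. By induction, one case holds throughout a region $W_\delta\subset\mathbb R^{m-1}$.

In that case there is an exp-tame threshold $T(s')\ge1$ with the following property. For $e^{s_1}\ge T(s')$, either $\psi=0$, or $\psi/(a(s')e^{rs_1})\in[1/2,2]$ for a nonvanishing exp-tame function $a$. Apply the induction hypothesis to $a$ and $T$. It gives $\log T\le Cs_2$, so the threshold is exceeded on $W_\delta\subset\mathbb R^m$ when $\delta$ is small. $\square$

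The next lemma is the geometric input. Every direction of escape along a graph is tangent to the graph, up to an exponentially small error.

**Lemma 5.** *Let $u$ be $C^1$ on an open subset of $\mathbb R^n$, and suppose that $e^u$, extended by zero, is exp-tame. Let $\Gamma$ be the graph of $u$, and let $E_1,\dots,E_j\in\mathbb R^{n+1}$ be orthonormal. For some $\delta>0$,*

$$\operatorname{dist}(E_i,T_X\Gamma)\le e^{-\delta\tau_i(X)}\qquad(X\in\Gamma\cap W_\delta,\ i\le j).$$

*Proof.* The region $W_\delta$ lies in the region $W_{C\delta}$ of $E_1,\dots,E_i$, so it suffices to treat $i=j$. Fix an orthonormal basis of the range of $\pi$, with maximum norm $\|\cdot\|_\infty$. Put

$$\psi(s_1,\dots,s_{j+1})=\sup\{\operatorname{dist}(E_j,T_X\Gamma):X\in\Gamma,\ \tau_i(X)=s_i\ (i\le j),\ \|\pi X\|_\infty\le s_{j+1}\},$$

with $\sup\emptyset=0$. This function is exp-tame and takes values in $[0,1]$. By Lemma 4, on some $W_{\delta_0}$ it either vanishes or is comparable to $\exp(\sum_ic_is_i)$.

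Suppose the latter holds with $c_1=\dots=c_j=0$, and fix $s_{j+1}=1/\delta_0$. By choice, there are $\eta>0$ and points $X(s_1,\dots,s_j)$ as above with $\operatorname{dist}(E_j,T_X\Gamma)\ge\eta$, whose coordinatewise exponentials are exp-tame. Where it exists, $\partial X/\partial s_j=E_j+\partial(\pi X)/\partial s_j$ is tangent to $\Gamma$. Hence $\|\partial(\pi X)/\partial s_j\|\ge\eta$.

By uniform monotonicity and the bound on $\pi X$, the integral of this norm over any $s_j$-interval is bounded independently of $s_1,\dots,s_{j-1}$. The region contains arbitrarily long such intervals, which is a contradiction.

So either $\psi$ vanishes or one of $c_1,\dots,c_j$ is nonzero. The first nonzero one is negative, because $\psi\le1$. In both cases $\psi\le e^{-\delta_1s_j}$ on some $W_{\delta_1}$. Given $X\in\Gamma\cap W_\delta$ with $\delta$ small, take $s_{j+1}=\max\{\|\pi X\|_\infty,1/\delta_1\}$. $\square$

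**Lemma 6.** *Let $G:\mathbb R^n\to\mathbb R$ be $C^1$ and exp-tame, and let $e_1,\dots,e_j$ be orthonormal. For all sufficiently small $\delta>0$, the following hold.*

*(a) If $x\in W_\delta$ and $|G(x)|\le e^{\delta\tau_j}$, then $|\partial_iG|\le e^{-\delta\tau_i}(1+\|\pi\nabla G\|)$ for $i\le j$.*

*(b) If $x\in W_\delta$ and $G(x)=e^{-U}$, with $1+\|\pi x\|\le\delta U$ and $U\le\delta\tau_j$, then $\|\pi\nabla G\|\ge G^{1-\delta}$.*

*(c) Suppose $x_k$ eventually lies in every $W_{\delta'}$, and $G(x_k)=e^{-U_k}$ with $U_k\to\infty$ and $U_k=o(\tau_j(x_k))$. Then $\liminf_k\|\pi\nabla G(x_k)\|/G(x_k)>0$.*

*Proof.* For the graph of $u$, the distance from $(e,a)$ to the tangent space is

$$|\langle\nabla u,e\rangle-a|\big/\sqrt{1+\|\nabla u\|^2}.$$

Lemma 5 for the vectors $(e_i,0)$ gives $|\partial_iu|\le e^{-\delta_0\tau_i}(1+\|\nabla u\|)$ for some $\delta_0>0$. The $\tau_i$ are large, so

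$$1+\|\nabla u\|\le2(1+\|\pi\nabla u\|),\qquad|\partial_iu|\le2e^{-\delta_0\tau_i}(1+\|\pi\nabla u\|). \tag{8}$$

For (a), apply (8) to $u=\operatorname{arsinh}G$. Then multiply by $\sqrt{1+G^2}\le2e^{\delta\tau_j}$, taking $\delta$ much smaller than $\delta_0$.

For (b), take $u=\log G$ and append the vector $(0,-1)$. Lemma 5 gives $1+\|\nabla u\|\ge e^{\delta_0U}$. Since $U\ge1/\delta$, (8) yields $\|\pi\nabla u\|\ge e^{\delta U}$.

For (c), take $u=\log G$ and suppose that $\pi\nabla u(x_k)\to0$ along a subsequence. By (8), $\nabla u(x_k)\to0$. Pass to further subsequences and append a limiting direction of $(\pi x_k,-U_k)$ to the vectors $(e_i,0)$. Project that direction out, and repeat until the remainder is bounded.

The points $(x_k,-U_k)$ then eventually lie in every region $W_{\delta'}$ of the enlarged list. Since $U_k\to\infty$, one appended vector $(e,a)$ has $a\ne0$. Its distance to the tangent space tends to $|a|$, contradicting Lemma 5. $\square$

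## Appendix B: Convergence Proofs

### B.1 Proof of Theorem 1

A *chain* of length $j$ consists of orthonormal vectors $e_1,\dots,e_j$, positive numbers $\gamma_1,\dots,\gamma_j$, and real numbers $G_0^*,\dots,G_{j-1}^*$. It defines exp-tame functions

$$G_0=F,\qquad w_0=1,\qquad G_i=e^{\gamma_i\tau_i}(G_{i-1}-G_{i-1}^*),\qquad w_i=e^{-\gamma_i\tau_i}w_{i-1}.$$

For $0\le i\le j$ we have $w_iG_i=\sum_{i\le l<j}G_l^*w_l+w_jG_j$. Taking $i=0$ and differentiating gives

$$\pi\nabla F=w_j\,\pi\nabla G_j,\qquad\partial_iF=-\gamma_iw_iG_i+w_j\,\partial_iG_j\quad(1\le i\le j). \tag{9}$$

**Lemma 7.** *For each chain of length $j\ge1$ there are $\delta,\kappa>0$ with the following property. Let $x\in W_\delta$ and $0<\alpha\le1/L$, and put*

$$x^+=x-\alpha\nabla F(x),\qquad h=\alpha w_j(x),\qquad g=\pi\nabla G_j(x),\qquad\epsilon=he^{-\kappa\tau_j(x)}(1+\|g\|^2).$$

*If $\|x^+-x\|\le1$ and $|G_j(x)|+h\|g\|^2\le e^{\delta\tau_j(x)}$, then*

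$$\begin{aligned}
\pi x^+-\pi x&=-hg,\\
|\tau_j(x^+)-\tau_j(x)-\gamma_jhG_j(x)|&\le\epsilon,\\
G_j(x^+)-G_j(x)&\le-\tfrac12h\|g\|^2+\epsilon .
\end{aligned}$$

*Proof.* Let $\delta_0$ be valid in Lemma 6(a) for $G_j$. Put $\kappa=\delta_0/2$ and take $\delta$ much smaller than $\delta_0$. The constants below do not depend on $\delta$, and $\tau_i$ means $\tau_i(x)$. Since $\delta\tau_i\ge1$, constant factors can be absorbed into $e^{C\delta\tau_i}$.

The first two assertions follow from (9) and Lemma 6(a). Next, $w_i|G_i|\le w_je^{C\delta\tau_i}$, so (9) also gives

$$|\tau_i(x^+)-\tau_i(x)|\le he^{C\delta\tau_i}(1+\|g\|). \tag{10}$$

Travel from $x$ to $x^+$ along orthogonal legs. First change $\pi x$, then $\tau_j$, then $\tau_{j-1}$, and so on. The path stays within distance 1 of $x$. It therefore lies in $W_{\delta_0}$, and $w_j$ changes along it by a bounded factor.

On the first leg, $F$ equals a constant plus $w_j(x)G_j$. Since $\nabla F$ is $L$-Lipschitz and $\alpha L\le1$, the change in $G_j$ lies between $-\frac32h\|g\|^2$ and $-\frac12h\|g\|^2$.

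On the leg for $\tau_i$, (10) bounds the distance from $x$ by $he^{C\delta\tau_i}(1+\|g\|)$. The Lipschitz bound and (9) then give $\|\pi\nabla G_j\|\le e^{C\delta\tau_i}(1+\|g\|)$ on this leg. As long as $|G_j|\le e^{\delta_0(\tau_j-1)}$, Lemma 6(a) and (10) bound the variation of $G_j$ on the leg by

$$he^{(C\delta-\delta_0)\tau_i}(1+\|g\|)^2 .$$

For small $\delta$, these bounds sum to at most $\epsilon$, and $\epsilon\le1$. By continuity, $|G_j|\le3e^{\delta\tau_j}<e^{\delta_0(\tau_j-1)}$ on the whole path. The bounds therefore apply throughout, which proves the third assertion. $\square$

We now turn to the trajectory. The descent lemma shows that $F(x_k)$ decreases to a limit $G_0^*$ and that $\|x_{k+1}-x_k\|\to0$. We may assume that no gradient $\nabla F(x_k)$ vanishes, since otherwise (3) holds with $m=0$.

For a chain of length $j$, write

$$z_k=\pi x_k,\qquad h_k=\alpha_kw_j(x_k),\qquad g_k=\pi\nabla G_j(x_k),\qquad T_k=\sum_{l<k}h_l .$$

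Call the chain *followed* if these three conditions hold.

1. The iterates eventually lie in every $W_\delta$.
2. $G_j(x_k)$ converges to a number $G_j^*$, which is positive if $j\ge1$, and $h_k\|g_k\|^2$ is bounded.
3. $T_k\sim C\log_jt_k$, and $\gamma_i\tau_i(x_k)-\log_it_k$ converges for $1\le i\le j$.

The empty chain is followed. We show that, for any followed chain, either $z_k$ converges or the chain extends to a followed chain of length $j+1$. The process stops at some length $m\le n$, and then (3) holds with $v_i=e_i/\gamma_i$.

**Step 1: either $z_k$ converges, or the excess value decays exponentially in $\|z_k\|$.**

Let $\delta\le1/2$ be valid in Lemma 6 for $G_j-G_j^*$. If $j=0$, put $r_k=0$. If $j\ge1$, put $r_k=e^{-\eta\tau_j(x_k)}$ with $\eta=\min\{\delta,\kappa/2\}$. Define

$$H_k=G_j(x_k)-G_j^*+r_k .$$

For $j\ge1$, Lemma 7 applies at all large $k$. Its second assertion and $G_j^*>0$ give $r_k-r_{k+1}\ge ch_kr_k-C\epsilon_k$. Moreover $\epsilon_k=o(h_k(\|g_k\|^2+r_k))$. Its third assertion then gives, for large $k$,

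$$H_k-H_{k+1}\ge ch_k(\|g_k\|^2+r_k). \tag{11}$$

For $j=0$ this is the descent lemma. Thus $H_k$ eventually decreases strictly to 0. Put $U_k=-\log H_k$.

Suppose that $k$ is large and $\delta U_k\ge1+\|z_k\|$. Then

$$(\|g_k\|^2+r_k)^{1/2}\ge cH_k^{1-\delta}.$$

This is immediate if $r_k\ge H_k/2$. Otherwise $G_j(x_k)-G_j^*$ lies in $(H_k/2,H_k]$ and exceeds $r_k$, so Lemma 6(b) applies. Combining the inequality with (11) and the concavity of $t^\delta$ gives

$$\|z_{k+1}-z_k\|\le C(H_k^\delta-H_{k+1}^\delta). \tag{12}$$

Suppose that $\delta U_k\ge2+\|z_k\|$ for one sufficiently large $k$. By induction, (12) then holds at all later indices and keeps them within distance 1 of $z_k$. In this case $z_k$ converges.

From now on, assume the opposite, so that $\delta U_k<2+\|z_k\|$ for all large $k$. Then $\|z_k\|\to\infty$ and $U_k=o(\tau_j(x_k))$. Consequently $G_j(x_k)-G_j^*\sim H_k$.

Lemma 6(c) gives $\|g_k\|\ge cH_k$. By (11),

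$$U_{k+1}-U_k\ge(H_k-H_{k+1})/H_k\ge c\|z_{k+1}-z_k\| .$$

We conclude that

$$U_k\asymp\|z_k\|,\qquad h_k\|g_k\|^2\le C\,(G_j(x_k)-G_j^*). \tag{13}$$

**Step 2: the direction of $z_k$ converges.**

Let $\gamma=\limsup_kU_k/\|z_k\|\in(0,\infty)$. Choose a subsequence $\mathcal K$ along which this upper limit is attained and $z_k/\|z_k\|$ converges to a unit vector $e$. Extend the chain by $e$, $\gamma$ and $G_j^*$. Primes will refer to the extended chain. Put

$$\tau_k=\langle e,x_k\rangle,\qquad\ell_k=\log G_{j+1}(x_k)=\gamma\tau_k-U_k+o(1),$$

$$s_k=h_k'G_{j+1}(x_k),\qquad p_k=g_k'/G_{j+1}(x_k).$$

By (9) and (13),

$$h_k'\|g_k'\|^2\le e^{\gamma\tau_k}h_k\|g_k\|^2\le CG_{j+1}(x_k). \tag{14}$$

Fix a small $\theta>0$. Call $k$ *good* if $\|z_k'\|\le\theta\tau_k$ and $|\ell_k|\le\theta\tau_k$. All large $k\in\mathcal K$ are good. At large good indices, (14) shows that Lemma 7 applies to the extended chain. Let $\kappa$ now denote its constant for that chain, with $\theta\le\kappa/4$. Using $\log t\le t-1$, we obtain

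$$z'_{k+1}-z'_k=-s_kp_k,\qquad|\tau_{k+1}-\tau_k-\gamma s_k|\le\epsilon_k',\qquad\ell_{k+1}-\ell_k\le-\tfrac12s_k\|p_k\|^2+\epsilon_k', \tag{15}$$

where $\epsilon_k'=s_ke^{-\kappa\tau_k/2}(1+\|p_k\|^2)$.

We claim that all large indices are good. Suppose not. For each large $a\in\mathcal K$, let $b>a$ be the first index that is not good. Put

$$S=\sum_{a\le k<b}s_k,\qquad D=\sum_{a\le k<b}s_k\|p_k\|^2 .$$

Sum (15) and use the Cauchy–Schwarz inequality. As $a\to\infty$ in $\mathcal K$,

$$\begin{aligned}
\tau_b&=\tau_a+\gamma S+o(S+D),\\
\ell_b&\le-D/2+o(\tau_a+S+D),\\
\|z_b'\|&\le\sqrt{SD}+o(\tau_a).
\end{aligned}$$

The index $b-1$ is good and the steps tend to zero, so $\|z_b\|\asymp\tau_b$. Then (13) gives $|\ell_b|\le C\tau_b$. The first two relations now imply $\tau_a+S+D=O(\tau_b)$.

Pass to a subsequence on which $(S,D,\ell_b,\|z_b'\|)/\tau_b$ converges to $(\bar S,\bar D,\bar\ell,\bar z)$. Then

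$$\gamma\bar S\le1,\qquad-\bar\ell\ge\bar D/2,\qquad\bar z^2\le\bar S\bar D,$$

and hence $-\bar\ell\ge\gamma\bar z^2/2$. Also $(\bar z,\bar\ell)\neq(0,0)$, because $b$ is not good. Since $1+\bar z^2/2>\sqrt{1+\bar z^2}$ for $\bar z>0$, it follows that

$$\lim\frac{U_b}{\|z_b\|}=\frac{\gamma-\bar\ell}{\sqrt{1+\bar z^2}}>\gamma .$$

This contradicts the definition of $\gamma$ and proves the claim. Since $\theta$ can be arbitrarily small, $\|z_k'\|+|\ell_k|=o(\tau_k)$. Condition 1 therefore holds for the extended chain.

**Step 3: the rescaled value has a positive limit.**

Now (15) holds for all large $k$. Let $S_k$ and $D_k$ be the sums of $s_l$ and $s_l\|p_l\|^2$ from a fixed large index up to $k-1$. Summing (15) gives

$$\tau_k=\gamma S_k+o(S_k+D_k)+O(1),\qquad D_k/2\le-\ell_k+o(S_k+D_k)+O(1).$$

Since $\tau_k\to\infty$ and $\ell_k=o(\tau_k)$, we obtain

$$D_k=o(S_k),\qquad\tau_k\sim\gamma S_k. \tag{16}$$

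The numbers $s_k=h_k(G_j(x_k)-G_j^*)$ are bounded, so (16) implies $\sum_ks_ke^{-\kappa\tau_k/2}<\infty$. For large $k$, (15) gives

$$\ell_{k+1}\le\ell_k-\tfrac14s_k\|p_k\|^2+s_ke^{-\kappa\tau_k/2}.$$

Thus $\ell_k$ has a limit in $[-\infty,\infty)$. If the limit were $-\infty$, Lemma 6(c) for $G_{j+1}$ would give $\|p_k\|\ge c$, contradicting (16).

Hence $G_{j+1}(x_k)\to G_{j+1}^*\in(0,\infty)$ and $\sum_ks_k\|p_k\|^2<\infty$. Together with (14), this proves condition 2.

**Step 4: the new clock is the logarithm of the old one.**

We have $e^{\gamma\tau_k}s_k=h_kG_{j+1}(x_k)$, and the increments of $\tau_k$ tend to zero. So (15) gives

$$e^{\gamma\tau_{k+1}}-e^{\gamma\tau_k}=(\gamma^2G_{j+1}^*+o(1))\,h_k+O\big(e^{(\gamma-\kappa/2)\tau_k}s_k\|p_k\|^2\big).$$

By (16), $\max_{l\le k}\tau_l\sim\tau_k$. Since $\sum_ls_l\|p_l\|^2<\infty$, the last terms sum to $o(e^{\gamma\tau_k})$. Therefore

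$$e^{\gamma\tau_k}\sim\gamma^2G_{j+1}^*T_k. \tag{17}$$

It follows that $\gamma\tau_k-\log_{j+1}t_k$ converges. Also

$$T_k'\sim S_k/G_{j+1}^*\sim\tau_k/(\gamma G_{j+1}^*).$$

This proves condition 3 and completes the induction.

It remains to prove the last two assertions of the theorem. Suppose $m\ge1$ and consider the first extension, for which $T_k=t_k$. By (17),

$$F(x_k)-G_0^*=e^{-\gamma_1\tau_k}G_1(x_k)\sim\frac1{\gamma_1^2t_k}=\frac{\|v_1\|^2}{t_k}.$$

By (16), $p_k\to0$ along a subsequence. Along it, (9) and Lemma 6(a) give $\nabla F(x_k)=-w_1G_1\,(\gamma_1e_1+o(1))$. $\square$

### B.2 Proof of Theorem 4

Use the sigmoid with all parameters equal to 1, and write $x=(x_1,\zeta)$ with $\zeta\in\mathbb R^2$. We construct $f$ as a smooth function of $(y_1,\zeta)$ that is compactly supported in $\zeta$. It is then $C^\infty$ on the cube.

For a small $\varepsilon>0$ and large $t$, define

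$$\phi(t)=\log^2t,\qquad A(t)=\varepsilon\int_1^t(1+2\cos\phi(s))\,ds,$$

$$x_1(t)=-\log A(t),\qquad\zeta(t)=(1+1/\phi)(\cos\phi,\sin\phi).$$

Integration by parts gives $A(t)=\varepsilon t(1+O(1/\log t))$. Also $y_1(t)=1/(1+A(t))$.

Call a function of $t$ *small* if every derivative $(t\,d/dt)^i$ of it, for $i\ge0$, is $O(t^{-1}\log^{C_i}t)$. The relation $x(t+1)=x(t)-\nabla\tilde f(x(t))$ prescribes, along the curve,

$$\nabla_\zeta f=\zeta(t)-\zeta(t+1),\qquad\partial_{y_1}f=\frac{(1+A(t))^2}{A(t)}\log\frac{A(t+1)}{A(t)} .$$

By Taylor's formula, the first expression is small, and the second is $A'(t)$ plus a small function.

Let $f_0=\varepsilon y_1g(\zeta)$, where $g$ is smooth, compactly supported, and equal to $1+2\zeta_1/\|\zeta\|$ near the unit circle. The prescribed gradient differs from that of $f_0$ by a small vector $V=(V_1,V_\zeta)$. The function

$$R(t)=-\int_t^\infty\langle V,(\dot y_1,\dot\zeta)\rangle\,ds$$

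is small as well.

Use coordinates $\zeta=(1+1/\phi+d)(\cos\phi,\sin\phi)$ on the tube $|d|<\phi^{-2}$. For large $\phi$, distinct turns of this tube are disjoint. Let $\chi$ be a smooth cutoff supported in $(-1,1)$ and equal to 1 near 0. With $t=e^{\sqrt\phi}$, set

$$f_1=\chi(\phi^2d)\Big[R(t)+d\,\langle V_\zeta(t),(\cos\phi,\sin\phi)\rangle+V_1(t)\,(y_1-y_1(t))\Big].$$

Its gradient along the curve is $V$, because the two agree along $\partial_d$, along $\partial_{y_1}$, and along the curve itself. Each derivative of $f_1$ is $O(\phi^Ce^{-\sqrt\phi})$, while the distance to the unit circle is comparable to $1/\phi$.

Cut $f_1$ off smoothly for $\phi\le\phi_0$ and extend it by zero. The result is $C^\infty$, is flat over the unit circle, and has small $C^2$ norm when $\phi_0$ is large. Choose $\varepsilon$ and then $\phi_0$ so that the merit function of $f_0+f_1$ has Hessian norm at most $1/2$. Add a multiple of an interior bump supported away from the curve, chosen so that the least Lipschitz constant of $\nabla\tilde f$ is exactly 1. This defines $f$.

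For a large integer $k_0$, the points $x(k)$ with $k\ge k_0$ are now gradient descent iterates with step 1. Direct calculation gives

$$\|\nabla\tilde f(x(k))\|=\|x(k+1)-x(k)\|=\frac{2\log k}{k}\big(1+O(\log^{-2}k)\big).$$

For large $j$, define $s_j$ by $\phi(s_j)=(2j+1)\pi$, and put $\sigma_j=\delta s_j/(2\log s_j)$. By the rescaling in Section 3.4, the stage with parameter $\sigma_j$ stops at the first $k$ with $\|\nabla\tilde f(x(k))\|\le2\log s_j/s_j$. This index is $s_j(1+O(\log^{-2}s_j))$, so $\phi(k)=(2j+1)\pi+o(1)$.

The outer iterates therefore converge to the point with $y_1=0$ and $\zeta=(-1,0)$. There $\partial_{y_1}f=-\varepsilon<0$, so increasing $y_1$ is a feasible descent direction, and the point is not a KKT point. $\square$
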